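\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{pr}{Problem}
\newcommand{\inp}{\textsf{Input: }}
\newcommand{\ques}{\textsf{Question: }}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNPpoly}{\mathsf{coNP}/\mathsf{poly}}
\newcommand{\up}{{\uparrow}}

\title{Stable marriage with ties and restricted edges: short lists, master lists and kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
In a stable marriage instance with ties, a forbidden pair may not be matched, and a free pair may not block. Cseh and Heeger proved that it is $\NP$-complete to decide whether there is a weakly stable matching avoiding one forbidden pair, and whether there is a strongly or super-stable matching in the presence of free pairs. They asked about bounded degree, master lists on both sides, and polynomial kernels.

We show that both problems remain $\NP$-complete with lists of length at most three and master lists on both sides. For free pairs, one tie of length two in the whole instance suffices. With one forbidden pair, respectively one such tie, the problems become polynomial once one side has lists of length at most two. With arbitrarily many ties, we classify the free-pair problem for all bounds on the list lengths. Finally, we parameterize this problem by the number of free pairs. If one side has a master list, it admits a polynomial kernel, which is deterministic for super-stability and randomized for strong stability. In general it has no polynomial kernel unless $\NP\subseteq\coNPpoly$.
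\end{abstract}

\section{Introduction}

An instance of the \emph{stable marriage problem} is a bipartite graph on a set $U$ of men and a set $W$ of women, in which every vertex ranks its neighbors. A matching is \emph{stable} if no two adjacent agents would both gain by leaving it for each other. When all rankings are strict, the algorithm of Gale and Shapley~\cite{GS62} always finds such a matching.

If rankings contain ties, one has to say how an indifferent agent behaves. This leads to \emph{weak}, \emph{strong} and \emph{super-stability}~\cite{Irv94}. In each of them a blocking edge must make neither end worse off, and it must make two, at least one, or any number of its ends better off, respectively.

A market may also treat some edges specially. The matching has to use the \emph{forced} edges and to avoid the \emph{forbidden} ones, and it is allowed to be blocked by \emph{free} edges. Cseh and Heeger~\cite{CH20} completed the classification of the existence problem for the nine combinations of a stability notion and an edge type.

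In this paper we strengthen their hardness theorems for forbidden and for free edges, show that the resulting degree bounds are optimal, and study kernels for the problem with free edges.

\subsection{Literature review}

\paragraph{Ties.} A weakly stable matching always exists, and the existence of a strongly or super-stable matching can be decided efficiently~\cite{Irv94,Man13}. Finding a largest weakly stable matching is $\NP$-hard~\cite{MIIMM02}. Irving, Manlove and O'Malley~\cite{IMO09} proved this for lists of length three, and gave a polynomial algorithm for lists of length two on one side. Irving, Manlove and Scott~\cite{IMS08} showed that many hard problems on weak stability stay hard under master lists, and described the stable matchings in several tractable cases.

\paragraph{Restricted edges.} With strict lists, forced and forbidden edges can be handled in polynomial time~\cite{DFFS03}. With free edges, finding a largest stable matching is $\NP$-hard for lists of length three, and polynomial for lists of length two on one side~\cite{AIKMP13}. Glitzner, Kwanashie and Manlove~\cite{GKM26} recently proved hardness when the free edges are those spanned by a set of agents. These results need the size constraint, since a stable matching always exists in a bipartite instance without ties.

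\paragraph{Ties and restricted edges.} Forced and forbidden edges are tractable under strong and super-stability~\cite{FIM07,Kun18}, and hard under weak stability~\cite{MIIMM02,Sco05}. The closest work to ours is that of Cseh and Heeger~\cite{CH20}, who proved the following.
\begin{itemize}
\item Weak stability with one forbidden edge is $\NP$-complete in complete bipartite graphs. This holds even if ties have length two and occur only at the heads of the lists of one side, and both ends of the forbidden edge rank it last.
\item Strong and super-stability with free edges are $\NP$-complete for maximum degree four and a master list on one side. The number of ties in their reduction is unbounded.
\item With $k$ free edges, the latter two problems are solvable in $2^k n^{O(1)}$ time.
\end{itemize}
They asked whether master lists on both sides help, whether one forbidden edge is hard in bounded-degree graphs, and which parameters admit polynomial kernels. Boehmer and Heeger~\cite{BH23} later studied how to adapt a given matching to forced and forbidden edges, but we know of no earlier answer to these three questions.

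\subsection{Our contributions}

In Section~\ref{se:weak} we prove that weak stability with one forbidden edge is $\NP$-complete for maximum degree three and master lists on both sides. It is polynomial if one side has degree at most two. For complete graphs, the hardness theorem of~\cite{CH20} holds even if all women share one strict list, whereas master lists on both sides make the problem polynomial.

Section~\ref{se:free} treats free edges. We lower the degree from four to three, impose master lists on both sides, and use a single tie of length two, all in the same instance. Unless $\mathsf{P}=\NP$, neither the degree on one side nor the number of ties can be lowered further in this statement. If many ties are allowed, hardness already starts at degree two on one side and three on the other.

Our most involved result is a kernel of size polynomial in the number of free edges, for instances with a master list on one side. It is randomized in the case of strong stability. We also show that the master list cannot be dropped unless $\NP\subseteq\coNPpoly$. Table~\ref{ta:results} gives an overview.

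\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Problem & Restriction & Result\\ \hline
weak, & degree $\le3$, two master lists & $\NP$-complete (Thm.~\ref{th:weak})\\
one forbidden & degree $\le2$ on one side & polynomial (Thm.~\ref{th:two})\\
edge & complete, one master list & $\NP$-complete (Cor.~\ref{co:complete})\\
 & complete, two master lists & polynomial (Prop.~\ref{pr:complete})\\ \hline
strong/super, & one tie, degree $\le3$, two master lists & $\NP$-complete (Thm.~\ref{th:onetie})\\
free edges & one tie, degree $\le2$ on one side & polynomial (Thm.~\ref{th:two})\\
 & degrees $\le2$ and $\le3$, two master lists & $\NP$-complete (Thm.~\ref{th:23})\\
 & one master list & poly.\ kernel (Thm.~\ref{th:kernel})\\
 & none & no poly.\ kernel (Thm.~\ref{th:nokernel})\\ \hline
\end{tabular}
\smallskip
\caption{Our results. ``One tie'' means one tie of length two. Kernels refer to the number of free edges. The kernel is randomized for strong stability, and the lower bound assumes $\NP\not\subseteq\coNPpoly$.}
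\label{ta:results}
\end{table}

\section{Preliminaries}

Let $G=(U\cup W,E)$ be a bipartite graph with $n$ vertices and $m$ edges, in which each vertex has a weak order on its neighbors. \emph{Prefers} always means strictly prefers, and is written $\succ$. Any neighbor is preferred to being single. A \emph{tie} is a maximal set of at least two equally ranked entries of a list, and is written in parentheses. A \emph{master list of the men} is a weak order on $U$ of which every woman's list is a restriction. A master list of the women is defined symmetrically.

Let $M$ be a matching, and let $uw\notin M$ be an edge such that neither end prefers its partner in $M$ to the other end. Then $uw$ \emph{super-blocks} $M$. It \emph{strongly blocks} $M$ if moreover at least one end prefers $uw$, and \emph{weakly blocks} $M$ if both do.

\begin{definition}
Let $P$ and $F$ be disjoint sets of forbidden and free edges. A matching is \emph{weakly, strongly} or \emph{super-stable} if it avoids $P$ and every edge blocking it in the respective sense lies in $F$.
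\end{definition}

Every super-stable matching is strongly stable. Hence a reduction works for both notions if yes-instances yield a super-stable matching and no-instances yield no strongly stable one. Stability is easy to verify, so all our problems are in $\NP$.

In an instance $\varphi$ of \textsc{3-sat} we assume that each clause consists of three occurrences of literals, and that each variable appears with both signs. Two occurrences \emph{conflict} if their literals are complementary. Thus $\varphi$ is satisfiable if and only if some conflict-free set of occurrences meets every clause.

A \emph{polynomial kernel} for a parameter $k$ is a polynomial-time algorithm that maps each instance to an equivalent one of size $k^{O(1)}$. It is deterministic unless we say otherwise.

\section{Weak stability}\label{se:weak}

We start with hardness in sparse graphs, continue with complete graphs, and then show that the degree bound is optimal.

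\begin{pr}\textsc{smti-forbidden}\\
\inp A bipartite graph with weakly ordered lists, and a set $P$ of forbidden edges.\\
\ques Is there a weakly stable matching disjoint from $P$?
\end{pr}

\begin{theorem}\label{th:weak}
\textsc{smti-forbidden} is $\NP$-complete even if all of the following hold: the maximum degree is three; there is a strict master list of the men; there is a master list of the women whose ties have length two; and $P$ consists of one edge, ranked last by both of its ends.
\end{theorem}

\begin{proof}
Let $\varphi$ be an instance of \textsc{3-sat}, and let $O(\lambda)$ be the set of occurrences of a literal $\lambda$. Take a variable $y_o$ for each occurrence $o$, and put
\[
\Psi=\bigwedge_{\text{clauses }C}\ \bigvee_{o\in C}y_o\ \wedge\bigwedge_{\text{variables }x}\Bigl(\bigwedge_{o\in O(x)}\bar y_o\ \vee\bigwedge_{o\in O(\bar x)}\bar y_o\Bigr).
\]
Then $\Psi$ is satisfiable if and only if $\varphi$ is, and each literal $y_o$ or $\bar y_o$ appears in $\Psi$ exactly once. Hardness of such read-twice formulas is classical~\cite{HS90}. We let a greedy matching evaluate $\Psi$, an idea that comes from the theory of comparator circuits~\cite{MS92,CFL14}.

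\paragraph{Construction.} Write $\Psi$ as a binary tree with root $\rho$. Every node of the tree is a woman. The master list of the women starts with the ties $(y_o,\bar y_o)$. It continues with the inner nodes in a strict order in which children precede their parents. The men are as follows.
\begin{enumerate}
\item For each occurrence $o$ there is a man $s_o$ with list $(y_o,\bar y_o)$.
\item Each $\wedge$-node $r$ with children $p\succ q$ has one man, with list $p\succ q\succ r$. The children are not tied, because the parent of $y_o$ is always an $\vee$-node.
\item Each $\vee$-node $r$ with children $p,q$ has two men, with lists $p\succ r$ and $q\succ r$.
\item A final man $z$ is adjacent only to $\rho$. The edge $z\rho$ is forbidden.
\end{enumerate}
The strict master list of the men starts with the men $s_o$, continues with the men of the inner nodes in the order of these nodes, and ends with $z$. A woman is adjacent to at most two men of her own, where $s_o$ counts as the man of $y_o$ and $\bar y_o$. Her only other neighbor is a man of her parent, or $z$. So the instance satisfies the stated restrictions.

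\medskip\noindent\textbf{Claim:} $\Psi$ is satisfiable if and only if some weakly stable matching avoids $z\rho$.

Ignore for a moment that $z\rho$ is forbidden. An edge $uw$ weakly blocks exactly if $u$ prefers $w$ to his partner and $w$ is not matched to an earlier man. So the weakly stable matchings are the outcomes of the following process.
\begin{itemize}
\item[$(*)$] In the order of their master list, the men each take a best neighbor who is not yet taken, and stay single if there is none.
\end{itemize}
Only the men $s_o$ have a choice. Their choices correspond to truth assignments, the true literals being those they take.

We show by induction that, right after her own men have moved, a node is taken if and only if it evaluates to true. No man touches a node between that moment and the moves of her parent's men. The man of an $\wedge$-node takes her if and only if both children are taken. Some man of an $\vee$-node takes her if and only if at least one child is taken. This completes the induction. Hence $z$ takes $\rho$ if and only if the assignment falsifies $\Psi$. \qed
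\end{proof}

The same instance gives a stronger form of~\cite[Theorem~1]{CH20}.

\begin{corollary}\label{co:complete}
\textsc{smti-forbidden} is $\NP$-complete in complete bipartite graphs, even if all women have the same strict list, the men's ties have length two and head their lists, and $P$ consists of one edge, ranked last by both of its ends.
\end{corollary}

\begin{proof}
Append a new private woman to the list of each man other than $z$. Then insert filler men just before $z$ in the master list, until the two sides have equal size. Complete the men's lists by appending the missing women in strict order. The fillers and $z$ get strict lists that end with $\rho$. All women use the master list.

In process $(*)$, by induction, each original man other than $z$ finds his private woman untaken. So these men move as before, except that they take their private woman instead of staying single. Each filler has at least two women to choose from, so he does not take $\rho$. Thus $z$ gets $\rho$ if and only if the assignment falsifies $\Psi$. \qed
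\end{proof}

In complete graphs, a second master list removes the hardness. The description of the stable matchings used below is in the spirit of~\cite{IMS08}.

\begin{proposition}\label{pr:complete}
In complete bipartite graphs with master lists on both sides, \textsc{smti-forbidden} is solvable in polynomial time for arbitrary $P$.
\end{proposition}

\begin{proof}
Pad the smaller side with dummies, ranked equally and last. This does not change the answer, and every weakly stable matching is now perfect. Each class of equally ranked agents occupies an interval of positions in its master list. We claim that a perfect matching has no weakly blocking edge if and only if the two intervals of each matched pair intersect.

Suppose no edge blocks. Sort the pairs by the class of the man, and then by the class of the woman. The women then also appear in master list order, so both intervals of the $i$-th pair contain $i$. Conversely, suppose that the intervals of two pairs $uw'$ and $u'w$ share positions $i$ and $j$, respectively. If $uw$ blocks, then $u\succ u'$ gives $i<j$, while $w\succ w'$ gives $j<i$.

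It therefore suffices to look for a perfect matching among the non-forbidden edges whose intervals intersect. \qed
\end{proof}

The next theorem shows that degree three is needed on both sides in Theorem~\ref{th:weak}. Its second part will do the same for free edges. The list truncation in the proof follows the algorithms for short lists in~\cite{IMO09,AIKMP13}.

\begin{theorem}\label{th:two}
Suppose that every man has at most two neighbors.
\begin{enumerate}
\item[(i)] \textsc{smti-forbidden} is solvable in $2^{|P|}n^{O(1)}$ time.
\item[(ii)] If there are no forbidden edges and $\tau$ edges lie in ties, then the existence of a strongly or super-stable matching with free edges is decidable in $3^{\tau}n^{O(1)}$ time.
\end{enumerate}
\end{theorem}

\begin{proof}
Consider the men incident to forbidden edges in case (i), and to edges in ties in case (ii). For each of them, guess his partner or that he is single. There are at most two options per man in case (i), and three in case (ii). Discard guesses that do not form a matching. Call these men and their partners \emph{fixed}.

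Suppose a non-free edge joins an unfixed man $u$ to a fixed woman, and would block if $u$ were single. Then $u$ must use his other edge. Fix this edge, or reject the guess if it does not exist or its woman is already fixed. Repeat this as long as possible, and then reject if a non-free edge between fixed vertices blocks.

Next, suppose a non-free edge $uw$ joins a fixed man to an unfixed woman $w$, and would block if $w$ were single. Put $w$ into a set $X$ of women who must be matched, and delete every edge from $w$ to an unfixed man whose use would let $uw$ block. She prefers all her remaining options to the deleted ones, so these cannot block once she is matched.

Now remove the fixed vertices. The rest has no forbidden edge, and in case (ii) it has no ties, so that the three stability notions coincide. In both cases we need a weakly stable matching with free edges that covers $X$.

Suppose a man $u$ has two edges and prefers the non-free edge $uw$ to the other. Then $w$ gets a partner at least as good as $u$ in every solution. So the set of solutions does not change if we add $w$ to $X$, delete the edges she ranks below $uw$, and declare $uw$ free. Once this rule no longer applies, a non-free edge can weakly block only if its man is single.

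Reject if no matching covers $X$. Otherwise take one that does. While a non-free edge $uw$ blocks, match $w$ to $u$ in place of her current partner. Each such step improves $w$ and affects no other woman. After at most $m$ steps we have a solution. \qed
\end{proof}

\section{Strong and super-stability}\label{se:free}

We now turn to free edges. As in~\cite{CH20}, one name covers two problems, and our statements apply to both unless we distinguish them.

\begin{pr}\textsc{ssmti-free}\\
\inp A bipartite graph with weakly ordered lists, and a set $F$ of free edges.\\
\ques Is there a matching all of whose strongly blocking (respectively, super-blocking) edges are free?
\end{pr}

\subsection{Short lists}

Without ties the answer is always yes. One tie is enough for hardness.

\begin{theorem}\label{th:onetie}
\textsc{ssmti-free} is $\NP$-complete even if the maximum degree is three, there are master lists on both sides, the free edges form a matching, and the preference lists contain only one tie in total, which has length two.
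\end{theorem}

\begin{proof}
We modify the instance from Theorem~\ref{th:weak}. Ties are traded for free edges as in~\cite{AIKMP13}, and the forbidden edge is replaced by the three-vertex clause gadget of~\cite{CH20}.

\paragraph{Construction.} Break each tie as $y_o\succ\bar y_o$, and make the edge $s_oy_o$ free. Add a woman $\rho'$ adjacent only to $z$, and tie her with $\rho$ at the end of the master list of the women. No edge is forbidden. The only tie is the list $(\rho,\rho')$ of $z$.

\medskip\noindent\textbf{Claim:} $\Psi$ is satisfiable if and only if there is a strongly/super-stable matching.

All lists except that of $z$ are strict, so the blocking notions coincide on the edges not incident to $z$. The edge $s_o\bar y_o$ blocks exactly if $s_o$ is single. Hence no non-free edge away from $z$ blocks if and only if each $s_o$ takes one of his two neighbors and the men of the inner nodes follow $(*)$. As before, $\rho$ is then taken before the turn of $z$ if and only if the chosen assignment satisfies $\Psi$.

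($\Rightarrow$) Use a satisfying assignment and match $z$ to $\rho'$. Woman $\rho$ prefers her partner to $z$, so the matching is super-stable.

($\Leftarrow$) Suppose the assignment of a strongly stable matching falsifies $\Psi$. Then only $z$ can be matched to $\rho$ or $\rho'$, so one of these women is single. Her edge to $z$ strongly blocks, a contradiction. \qed
\end{proof}

By Theorem~\ref{th:two}(ii), instances with one tie of length two are easy once one side has degree at most two. With many ties they are not.

\begin{theorem}\label{th:23}
Fix $\alpha\le\beta$, and consider instances in which men have degree at most $\alpha$ and women have degree at most $\beta$. If $\alpha\le1$ or $\beta\le2$, then \textsc{ssmti-free} is solvable in polynomial time. Otherwise it is $\NP$-complete, even with a strict master list of the women and a master list of the men whose ties have length two.
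\end{theorem}

\begin{proof}
If $\alpha\le1$, then each component is a star, and we can try all of its matchings. If $\beta\le2$, then each component is a path or a cycle. Every vertex has at most three options and all conditions concern adjacent vertices, so dynamic programming applies. It remains to reduce \textsc{3-sat} to the case $(\alpha,\beta)=(2,3)$.

\paragraph{Construction.} For each conflicting pair of occurrences, create a \emph{conflict woman}. Let $q_o^1,\dots,q_o^d$ be the conflict women of the pairs containing $o$, where $d$ depends on $o$. For $o$ we also create women $p_o^0,\dots,p_o^d$ and men $g_o^0,\dots,g_o^d,h_o^1,\dots,h_o^d$. A clause with occurrences $o_1,o_2,o_3$ gets two \emph{clause men}, one adjacent to $p_{o_1}^0,p_{o_2}^0$ and the other to $p_{o_2}^0,p_{o_3}^0$. The edges at clause men and at conflict women are free. The other agents have the lists
\[
\begin{array}{ll@{\qquad}ll}
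g_o^i: & p_o^i\succ p_o^{i+1}, & p_o^0: & \text{her clause men}\succ g_o^0,\\[2pt]
h_o^i: & q_o^i\succ p_o^i, & p_o^i: & g_o^{i-1}\succ(g_o^i,h_o^i)\quad(i\ge1),
\end{array}
\]
where $p_o^{d+1}$ is omitted. The master list of the women has the conflict women first, followed by the $p_o^i$ in order of increasing $i$. The master list of the men has the clause men first, then the $g_o^0$, and then the ties $(g_o^i,h_o^i)$ in order of increasing $i$.

\medskip\noindent\textbf{Claim:} $\varphi$ is satisfiable if and only if there is a strongly/super-stable matching.

($\Rightarrow$) Select one true occurrence in each clause, and match the clause men to the women $p_o^0$ of the other two. For a selected $o$, take all edges $g_o^ip_o^i$ and $h_o^iq_o^i$. For any other $o$, take all edges $g_o^{i-1}p_o^i$. Selected occurrences do not conflict, so this is a matching. Every non-free edge outside it is worse than the matching edge of its man if $o$ is selected, and of its woman otherwise. So the matching is super-stable.

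($\Leftarrow$) Let $M$ be strongly stable. In each clause, select an occurrence $o$ such that $p_o^0$ is not matched to a clause man. By induction on $i$, woman $p_o^i$ has no partner whom she prefers to $g_o^i$, and so $g_o^ip_o^i\in M$, since this edge would strongly block otherwise. Then $h_o^i$ is not single, as $h_o^ip_o^i$ would strongly block. Hence $h_o^iq_o^i\in M$ for all $i$, and no two selected occurrences conflict. \qed
\end{proof}

\subsection{Kernels}

From now on the parameter is $k=|F|$.

\begin{theorem}\label{th:kernel}
Suppose there is a master list, possibly with ties, on one side. For super-stability, \textsc{ssmti-free} has a polynomial kernel in $k$. For strong stability it has a randomized polynomial kernel, which maps no-instances to no-instances, and yes-instances to yes-instances with probability at least $1-1/n$.
\end{theorem}

We will scan the edges along the master list, and record implications of the form ``if this vertex is still unmatched, then so is that one''. A step either just renames vertices or increases the number of implications, and only polynomially many steps in $k$ can be of the second kind. The model for this argument is the theorem of G\'al and Robere~\cite{GR20} that a comparator circuit on $\ell$ wires needs at most $\binom{\ell}{2}$ gates. We need an efficient version of it that also copes with a whole class of tied men at once.

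Add an isolated man $\top$ and an isolated woman $\bot$, and let $V$ be the resulting vertex set. A \emph{state} is a set $A\subseteq V$. A man is \emph{available} if he is in $A$, and a woman is available if she is \emph{not} in $A$.

Fix $H\subseteq E$. An edge $uw\in H$ is \emph{live} in $A$ if both ends are available and the man $u$ has no better edge in $H$ to an available woman. Let $L_H(A)$ be the graph formed by the live edges and their ends. We call $A$ \emph{valid} for $H$ if $L_H(A)$ has a perfect matching. Let $\Gamma_H(A)$ be the state obtained from $A$ by making all vertices of $L_H(A)$ unavailable. We drop the subscript when it is clear.

A man is in $\Gamma(A)$ if and only if he and all his $H$-neighbors are in $A$. A woman $w$ is in $\Gamma(A)$ if and only if $w\in A$, or there is an edge $uw\in H$ such that $A$ contains $u$ and all $H$-neighbors he prefers to $w$. Hence $\Gamma$ is monotone under inclusion.

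The first lemma uses critical sets, as Irving's algorithm for strong stability does~\cite{Irv94}.

\begin{lemma}\label{le:bounds}
Given $H$ and $S\subseteq V$, one can compute in polynomial time sets $S^+$ and $S^-$ with $|S^+|\ge|S|\ge|S^-|$, such that every valid state $A$ satisfies
\[
A\supseteq S\ \Rightarrow\ \Gamma(A)\supseteq S^+\qquad\text{and}\qquad A\subseteq S\ \Rightarrow\ \Gamma(A)\subseteq S^-.
\]
If $S$ is valid, then $S^+=S^-=\Gamma(S)$. Otherwise $|S^+|>|S|$.
\end{lemma}

\begin{proof}
Take a maximum matching of $L(S)$ and choose one side. Let $X$ consist of the vertices on this side that are exposed, or reachable from an exposed one by an alternating path. Let $N(X)$ be their neighborhood in $L(S)$. Then
\begin{equation}\label{eq:surplus}
\text{every nonempty $B\subseteq N(X)$ has more than $|B|$ neighbors in $X$.}
\end{equation}
Indeed, $B$ is matched into $X$, and the first vertex of $B$ on an alternating path is entered from a vertex of $X$ that is not matched into $B$.

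For $S^+$, take $X$ on the men's side. If $X=\emptyset$, put $S^+=\Gamma(S)$. In this case $L(S)$ has at least as many women as men, so $|S^+|\ge|S|$, with equality exactly if $S$ is valid. The required implication follows from monotonicity.

If $X\ne\emptyset$, then $N(X)\neq\emptyset$. Let $A\supseteq S$ be valid, and put $B=N(X)\setminus A$. Every man of $X$ adjacent to $B$ in $L(S)$ lies in $L(A)$, and all his neighbors there are in $B$. By validity and~\eqref{eq:surplus}, $B=\emptyset$. So $A$ contains the strictly larger set $S\cup N(X)$, and we recursively put $S^+=(S\cup N(X))^+$.

For $S^-$, take $X$ on the women's side and put $S^-=\Gamma(S)\setminus X$. The women of $L(S)$ outside $X$ are matched, so $|S^-|\le|S|$. If $S$ is valid, then $X=\emptyset$. Now let $A\subseteq S$ be valid, and let $B$ be the set of men adjacent to $X$ in $L(A)$. An edge at $X$ that is live in $A$ is also live in $S$, so $B\subseteq N(X)$. For a man in $B$, all edges live in $S$ have the rank of that edge, so they are live in $A$ too. Thus the neighbors of $B$ in $X$, taken in $L(S)$, lie in $L(A)$ and have all their neighbors there in $B$. Again $B=\emptyset$ by~\eqref{eq:surplus}. Hence $\Gamma(A)$ avoids $X$, and monotonicity gives $\Gamma(A)\subseteq S^-$. \qed
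\end{proof}

By an \emph{order} we mean a reflexive and transitive relation $\le$ on $V$ with $\bot\le v\le\top$ for all $v$. It need not be antisymmetric, and it has nothing to do with the preferences. Put $\up h=\{v:h\le v\}$, $T=\up\top$ and $Z=\{v:v\le\bot\}$. A state $A$ \emph{respects} the order if $\top\in A$, $\bot\notin A$, and $\up h\subseteq A$ for all $h\in A$. Such a state satisfies $T\subseteq A\subseteq V\setminus Z$.

\begin{lemma}\label{le:progress}
Let $\le$ be an order. Suppose that (a) some set $\up h$ is not valid for $H$, or (b) $H$ is a single edge whose ends are incomparable. Then one can compute in polynomial time an order $\le'$, with corresponding sets $T'$ and $Z'$, such that
\begin{itemize}
\item $\Gamma(A)$ respects $\le'$ whenever $A$ is valid and respects $\le$;
\item $|T'|\ge|T|$ and $|Z'|\ge|Z|$;
\item $\le'$ contains more pairs than $\le$.
\end{itemize}
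\end{lemma}

\begin{proof}
For $v\in V$, put
\[
D_v=\{h: v\in(\up h)^+\}\qquad\text{and}\qquad C_v=V\setminus(V\setminus D_v)^-.
\]
Let $\le'$ be the smallest order with $g\le'v$ for all $v$ and all $g\in C_v$, with $\top\le'v$ for all $v\in T^+$, and with $g\le'\bot$ for all $g\notin(V\setminus Z)^-$. The second property is immediate from Lemma~\ref{le:bounds}.

Let $A$ be valid and respect $\le$. If $v\notin\Gamma(A)$, then $A$ contains no $h\in D_v$, since otherwise $v\in(\up h)^+\subseteq\Gamma(A)$. So $\Gamma(A)\subseteq(V\setminus D_v)^-$, which means that $\Gamma(A)$ avoids $C_v$. Also $T^+\subseteq\Gamma(A)\subseteq(V\setminus Z)^-$, and $\Gamma$ does not affect $\top$ or $\bot$. This proves the first property.

The number of pairs in $\le'$ is at least
\[
\sum_v|C_v|\ \ge\ \sum_v|D_v|\ =\ \sum_h|(\up h)^+|\ \ge\ \sum_h|\up h|,
\]
and the last sum is the number of pairs in $\le$. In case (a) the last inequality is strict. In case (b), with $H=\{uw\}$, every state is valid. So $D_u=\{h:h\le u\text{ and }h\le w\}$, which contains neither $u$ nor $w$. Then $u\in\Gamma(V\setminus D_u)$, that is, $u\notin C_u$. Hence the first sum misses the pair $u\le'u$. \qed
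\end{proof}

Randomness enters only through the next lemma. It is a known kind of algebraic compression~\cite{KW14,AKLT15}, and we include the short proof.

\begin{lemma}\label{le:sketch}
Let $p$ vertices of a $\nu$-vertex bipartite graph be optional, and let $q$ be a power of two. Call a set of optional vertices \emph{good} if, together with all non-optional vertices, it induces a graph with a perfect matching. In time polynomial in $\nu$ and $q$ one can sample a Boolean circuit of size polynomial in $p+\log q$ that rejects every set that is not good, and accepts any given good set with probability at least $1-\nu/q$.
\end{lemma}

\begin{proof}
In the biadjacency matrix, replace the ones by independent uniform elements of $\mathrm{GF}(q)$. We accept a set if the corresponding submatrix is square and nonsingular. The Schwartz--Zippel lemma gives the stated guarantees.

To make this test small, choose a largest nonsingular submatrix within the non-optional rows and columns, and pass to its Schur complement. This does not change the outcome for any set. The remaining non-optional rows are now zero in the remaining non-optional columns. If there are more than $p$ such rows or more than $p$ such columns, then every set is rejected. Otherwise the matrix has at most $2p$ rows and $2p$ columns, and the circuit runs Gaussian elimination on the selected part. \qed
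\end{proof}

\begin{proof}[of Theorem~\ref{th:kernel}]
By symmetry, let there be a master list of the men. If $k\le\log_2 n$, then the $2^kn^{O(1)}$ algorithm of~\cite[Proposition~2]{CH20} solves the instance in polynomial time. So assume $\log_2 n<k$. We build a system of Boolean constraints of total size $k^{O(1)}$ whose satisfiability decides the instance. This suffices, because by Theorem~\ref{th:onetie} such a system can be turned into an instance of \textsc{ssmti-free} with master lists and of size $k^{O(1)}$.

\paragraph{Construction.} We maintain a set $R$ of remaining edges, an order $\le$, and a \emph{name} for each vertex. The vertices in $T$ have the constant name $1$, and those in $Z$ have the name $0$. The other vertices are \emph{undecided}, and their names are Boolean variables. Under an assignment, the vertices whose names evaluate to $1$ form the \emph{current state}. We also collect \emph{events}. An event for a vertex is a condition on the variables, labeled with the rank that its partner has when the condition holds.

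Initially $R=E\setminus F$. Each $f\in F$ gets a variable $x_f$, which is an event for both ends of $f$. We require the edges with $x_f=1$ to form a matching. The ends of free edges get variables as names, and we require each of them to be available exactly if this matching does not cover it. The initial order is the smallest one in which all other men lie in $T$ and all other women lie in $Z$.

While $R\ne\emptyset$, we perform the following round. Among the men incident to $R$, consider those ranked highest in the master list, and let $H^*$ be the set of their edges in $R$.
\begin{enumerate}
\item If some $uw\in H^*$ with man $u$ has $u\le w$, delete it from $R$ and end the round.
\item Choose a man $c$ who is $\le$-maximal among the men incident to $H^*$. For super-stability, let $H$ consist of one best edge of $c$ in $H^*$. For strong stability, if $L_{H^*}(\up c)$ has a perfect matching $\mu$, let $H$ consist of one edge of $\mu$; otherwise let $H=H^*$. (Since Step~1 does not apply, $c$ lies in $L_{H^*}(\up c)$, so $\mu\neq\emptyset$.)
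\item Delete $H$ from $R$. If $H=\{uw\}$ and $w\le u$, exchange $u$ and $w$ in the order, and exchange their names. Otherwise Lemma~\ref{le:progress} applies. Replace the order by $\le'$ and rename all vertices, using new variables for the undecided ones. If $\top\le'\bot$, answer no.
\item Let $A$ and $A'$ be the current states before and after Step~3. Link them by the constraints described next.
\end{enumerate}

If $H=\{uw\}$, we require $A'=\Gamma_H(A)$. This is one constraint on at most three names per vertex. We record the event ``$u$ and $w$ are available in $A$'' for both $u$ and $w$.

If $|H|>1$, we proceed as follows, with $T$, $Z$ and ``undecided'' referring to the old order. By Lemma~\ref{le:progress} there are at most $2k$ undecided vertices. A man $u\in T$ \emph{aspires} to an undecided woman $w$ if $uw\in H$ and he prefers $w$ to each of his $H$-neighbors in $Z$. If more than $2k$ men aspire to $w$, we call her \emph{excluded}, and require that she is unavailable in $A$. This holds whenever $A$ is valid: if she were available, all these men would lie in $L_H(A)$ and have only undecided neighbors there.

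A man is \emph{special} if he is undecided or aspires to a woman who is not excluded. There are $O(k^2)$ special men. Split every man into \emph{copies}, one for each rank among his edges in $H$, and give each copy the edges of its rank. A copy is \emph{active} if it has an edge that is live in $A$.

For a man who is not special, activity does not depend on the assignment. If he is in $T$ and has an $H$-neighbor in $Z$, then his active copy is the one adjacent to his best such neighbor. Otherwise he has no active copy. A special man has at most $2k+1$ copies that can be active, and the activity of each is a formula of size $O(k)$ in the names. We require the following.
\begin{enumerate}
\item[(i)] A man is available in $A'$ exactly if he is available in $A$ and has no active copy.
\item[(ii)] A woman who is available in $A'$ is available in $A$.
\item[(iii)] The active copies and the women in $A'\setminus A$ induce a graph with a perfect matching.
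\end{enumerate}
In (iii), only $O(k^3)$ copies and at most $4k$ women depend on the assignment. So we encode (iii) by Lemma~\ref{le:sketch}, with $n^4\le q<2n^4$. The activity of a copy is an event for its man. For a woman $w$ incident to $H$, the condition $w\in A'\setminus A$ is an event, labeled with the common rank of her edges in $H$.

When $R$ is empty, we record for each vertex the event that it is available in the final state, labeled ``single''. For each non-free edge $uw$, we then consider all pairs of an event for $u$ and an event for $w$ whose labels would make $uw$ block. We require that the two events do not both hold. For super-stability we omit the pairs involving the event recorded for the edge $uw$ itself.

\paragraph{Size.} The sizes of $T$ and $Z$ never decrease, so they change in at most $2k$ rounds. While they stay the same, the number of pairs in the order is a constant plus the number of pairs between undecided vertices, which is at most $4k^2$. Exchanges preserve the number of pairs, and Lemma~\ref{le:progress} increases it. So the lemma is applied $O(k^3)$ times. Consequently there are $O(k^4)$ variables and $O(k^3)$ rounds with $|H|>1$.

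The initial constraints, the formulas for special men and the circuits have total size $k^{O(1)}$. Every other constraint of a round, and every other event, is a condition on at most three names. So only $k^{O(1)}$ distinct conditions occur, and the same holds for pairs of events. After duplicate constraints are removed, the system has size $k^{O(1)}$. It is built in polynomial time, since each round deletes an edge.

\medskip\noindent\textbf{Claim:} With (iii) taken exactly, there is a stable matching if and only if the construction does not answer no and the system is satisfiable.

($\Leftarrow$) Take a satisfying assignment. In each round that reaches Step~4, the constraints give a matching in $H$ on available vertices, which covers exactly the vertices that become unavailable. No vertex becomes available again. So these matchings and the chosen free edges together form a matching $M$. For each vertex, the event recorded when it was matched holds, or the final one if it is single, and this event has the correct label. By the last group of constraints, no non-free edge blocks $M$.

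($\Rightarrow$) Let $M$ be stable. Set $x_f=1$ exactly for $f\in M$. At each moment, let $A$ be the state in which a vertex is available exactly if $M\setminus R$ does not cover it. We show by induction that $A$ respects the order, so that the names can be assigned to describe it, and that all constraints hold. Along the way we may modify $M\cap R$, but without changing the rank of anybody's partner. The initial state is as required.

In Step~1, the relation $u\le w$ implies that $u$ and $w$ are not both available. So $uw\notin M$, and the state does not change. For the other rounds it suffices to show that $A$ is valid for $H$ and that the next state is $\Gamma_H(A)$. The constraints of the round then hold. The new order is respected, either by Lemma~\ref{le:progress}, or because for $H=\{uw\}$ with $w\le u$ the map $\Gamma_H$ just exchanges the memberships of $u$ and $w$ in $A$.

Let $uw$ be an edge of $L_{H^*}(A)$. Each of its ends is single or matched by an edge of $R$. The man $u$ does not prefer his partner to $w$, because the edge is live. The woman $w$ does not prefer her partner to $u$, by the choice of $H^*$.

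For super-stability it follows that all these edges lie in $M$. The edge chosen in Step~2 is one of them whenever both of its ends are available, and otherwise it is not in $M$. So the next state is $\Gamma_H(A)$, and every state is valid for a single edge.

For strong stability it follows that both ends of every edge of $L_{H^*}(A)$ are matched at the rank of that edge. So $M\cap H^*$ is a perfect matching of $L_{H^*}(A)$. This settles the case $H=H^*$.

It remains to treat $H=\{e\}$ with $e\in\mu$. Let $K$ be the set of men in $\up c$ that are incident to $H^*$. By maximality, each of them is $\le c$. Since Step~1 does not apply, none of their $H^*$-neighbors lies in $\up c$. Thus $L_{H^*}(\up c)$ consists of the best edges in $H^*$ of the men in $K$. Since $A$ respects the order, either no man of $K$ is available or all are. In the first case $e\notin M$, and we are done.

In the second case, let $N$ be the set of women of $L_{H^*}(\up c)$ that are available in $A$, and let $K'\subseteq K$ be their neighborhood in this graph. The matching $M$ matches $K'$ along edges live in $A$, and hence into $N$. The matching $\mu$ matches $N$ into $K'$. So both restrict to perfect matchings between $K'$ and $N$, and we replace the first by the second in $M$. The men of $K'$ keep a best edge, and the women are indifferent between them. Strong blocking depends only on the ranks of partners, so $M$ stays strongly stable. Now $e\in M$ exactly if both of its ends are available, as required.

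Finally, every event that holds describes $M$ correctly, so the last group of constraints holds as well. This proves the claim.

\medskip
Replacing (iii) by the sampled circuits creates no new solutions. The assignment constructed above does not depend on the random choices. There are at most $n$ circuits, each for a graph on at most $n^2$ vertices, so the assignment fails with probability at most $n^3/q\le1/n$. For super-stability $H$ is always a single edge, and no randomness is used. \qed
\end{proof}

Without a master list, such a kernel is unlikely to exist.

\begin{theorem}\label{th:nokernel}
\textsc{ssmti-free} has no polynomial kernel in $k$ unless $\NP\subseteq\coNPpoly$. This holds even if all ties have length two and occur only in women's lists.
\end{theorem}

\begin{proof}
We use the following problem. With parameter $N$, it has no polynomial kernel unless $\NP\subseteq\coNPpoly$; see~\cite{DLS14} and~\cite[Chapter~15]{CFK15}.

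\begin{pr}\textsc{set cover}\\
\inp Sets $S_1,\dots,S_t\subseteq[N]$ and a positive integer $\ell\le N$.\\
\ques Are there $j_1,\dots,j_\ell\in[t]$ with $S_{j_1}\cup\dots\cup S_{j_\ell}=[N]$?
\end{pr}

We give a polynomial-time reduction with $k=2N\ell\le2N^2$. Following it by a kernel, and then by a reduction back to the $\NP$-complete \textsc{set cover}, would give a polynomial kernel for that problem. We first build an auxiliary instance $\mathcal J$ with parallel edges and forbidden edges, in which every vertex ranks its edges strictly.

\paragraph{Construction.} For $s\in[\ell]$ and $i\in[N]$, create men $u_{s,i},y_{s,i}$ and women $w_{s,i},w'_{s,i}$. Create also a man $z_i$ for each $i$. The free edges are $z_iw_{s,i}$ and $y_{s,i}w'_{s,i}$, and the women rank them first. For all $s$, $i$ and $j\in[t]$, add
\begin{enumerate}
\item an edge $u_{s,i}w_{s,i}$ of \emph{height} $j$;
\item an edge $u_{s,i}w'_{s,i}$ of height $j$, provided that $i\in S_j$;
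\item forbidden edges of height $j+\frac12$ from $u_{s,i}$ to $w_{s,i'}$ and $w'_{s,i'}$, for all $i'\in[N]$.
\end{enumerate}
Men prefer lower edges and women prefer higher ones. Each $u_{s,i}$ and each $z_i$ also gets a forbidden edge, ranked last, to a new private woman. All remaining comparisons are decided arbitrarily.

\medskip\noindent\textbf{Claim:} A cover exists if and only if $\mathcal J$ has a stable matching.

($\Rightarrow$) For each $i$, choose $s(i)$ with $i\in S_{j_{s(i)}}$. If $s=s(i)$, match $z_i$ to $w_{s,i}$, and match $u_{s,i}$ to $w'_{s,i}$ at height $j_s$. Otherwise match $y_{s,i}$ to $w'_{s,i}$, and match $u_{s,i}$ to $w_{s,i}$ at height $j_s$. An edge at $u_{s,i}$ higher than $j_s$ is worse for him than his own. A lower one is worse for its woman than her own. An unused edge of height $j_s$ leads to a woman who has her first choice. The edges to private women do not block, because their men are matched.

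($\Leftarrow$) Because of the private women, all $u_{s,i}$ and $z_i$ are matched. Suppose $u_{s,i}$ is matched at height $j$, and $u_{s,i'}$ is matched to a woman $w$ at height $j'<j$. Then the edge from $u_{s,i}$ to $w$ of height $j'+\frac12$ blocks. So for each $s$, all men $u_{s,i}$ are matched at a common height $j_s$. If $z_i$ is matched to $w_{s,i}$, then $u_{s,i}$ is matched to $w'_{s,i}$, and so $i\in S_{j_s}$. This gives a cover.

\paragraph{Removing parallel and forbidden edges.} We adapt the edge gadget of Cechl\'arov\'a and Fleiner~\cite{CF05}. Replace each non-free edge $e=uw$ by two men $a,b$ and two women $c,d$, with lists
\[
a:\ c\succ w\succ d,\qquad b:\ d\succ c,\qquad c:\ b\succ u\succ a,\qquad d:\ a\succ b.
\]
If $e$ is forbidden, the list of $c$ is $b\succ(u,a)$ instead. Man $u$ ranks $c$ in the place of $e$, and woman $w$ ranks $a$ in the place of $e$. The result $\mathcal I$ is an instance of \textsc{ssmti-free} with the same free edges.

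\medskip\noindent\textbf{Claim:} $\mathcal J$ has a stable matching if and only if $\mathcal I$ has a strongly/super-stable matching.

($\Rightarrow$) Let $M$ be stable in $\mathcal J$, and keep its free edges. In the gadget of $e$, use $\{uc,aw,bd\}$ if $e\in M$. Use $\{ac,bd\}$ if $u$ prefers his edge in $M$ to $e$. Otherwise $w$ prefers her edge to $e$, and we use $\{ad,bc\}$. In each case, every unused edge of the gadget has an end that prefers its partner. For $ac$ in the first case, this holds because $e$ is not forbidden. So the matching is super-stable.

($\Leftarrow$) Let $M'$ be strongly stable in $\mathcal I$. Each of $a,b,c,d$ is the unique first choice of another one of them, so all four are matched. Since $b$ and $d$ have no neighbors outside the gadget, $M'$ uses one of the three patterns above. Let $M$ consist of the free edges of $M'$ and the edges whose gadget uses $\{uc,aw,bd\}$. None of these is forbidden, since $ac$ would then strongly block.

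In the pattern $\{ac,bd\}$, woman $c$ finds $u$ at least as good as $a$. As the list of $u$ is strict, he must prefer his partner to $c$. In the pattern $\{ad,bc\}$, man $a$ prefers $w$ to $d$, so $w$ prefers her partner to $a$. Hence no non-free edge blocks $M$. \qed
\end{proof}

\section{Conclusion}

Weak stability with one forbidden edge, and strong or super-stability with free edges and one tie of length two, are $\NP$-complete for degree three and master lists on both sides. Both are polynomial if one side has degree at most two. Master lists do help in other ways: two of them make forbidden edges easy in complete graphs, and one of them gives a polynomial kernel in the number of free edges, randomized in the case of strong stability.

We leave open whether that kernel can be derandomized, for which a deterministic substitute for Lemma~\ref{le:sketch} would suffice. We also have not determined the complexity of \textsc{ssmti-free} in complete graphs with master lists on both sides, or whether the base in the $2^kn^{O(1)}$ algorithm of Cseh and Heeger can be lowered.

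\end{document}
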